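# COUNTING VARIABLES ALONG PATTERN-LANGUAGE INCLUSIONS: SMALL LENGTH DIFFERENCES, PATTERNS OF LENGTH AT MOST TWELVE, AND ALPHABETS WITH AT LEAST SIX LETTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $v(r)$ be the number of distinct variables of a pattern $r$, and put $\mu(r)=2|r|-v(r)$. Luo conjectured in 2005 that a strict inclusion $L(p)\subsetneq L(q)$ of non-erasing pattern languages forces $\mu(p)>\mu(q)$. A recent paper proves this for inclusions realised by a morphism and, by exhaustive computation, for binary patterns of length at most 8. We treat arbitrary inclusions over a finite alphabet of $s\ge2$ letters, and prove the conjecture under each of four hypotheses: $|p|-|q|\le 3s-4$; no cut of $q$ is crossed by two variables; $|p|\le12$; $s\ge6$. The first three apply to the binary alphabet, and none requires a computer search. Consequently the inclusion depth of $p$ is exactly $2|p|-v(p)-1$ whenever $|p|\le12$ or $s\ge6$. We also show that every inclusion satisfies $v(p)-v(q)\le\lambda_s(|p|-|q|)$, where $\lambda_2=4.26$, $\lambda_6=1.94$, and one may take $\lambda_s=1+2/\sqrt s$ for $s\ge16$. Thus inclusion depth is linear in the length over every such alphabet. The unrestricted conjecture remains open for $2\le s\le5$.

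## 1. Introduction

**Patterns and inclusion depth.** Fix a finite alphabet $\Sigma$ of $s\ge2$ terminals. A *pattern* is a non-empty word of terminals and variables. Following Angluin [1], its language $L(p)$ consists of the images of $p$ under the morphisms that fix terminals and send variables into $\Sigma^+$. Inclusion between such languages is undecidable in general [4].

Luo [7] defines the *inclusion depth* $\mathrm{ID}_\Sigma(p)$ as the greatest number of steps in a strictly descending chain of pattern languages from $L(x_1)$ to $L(p)$. The notion comes from the study of mind changes in learning from positive data [8]. Luo's Question 1 asks whether it is computable. Question 2 asks whether it always equals $\mu(p)-1$, where
$$\mu(r)=2|r|-v(r)$$
and $v(r)$ counts the distinct variables of $r$.

**The conjecture, and earlier work.** Conjecture 1 of [7], which would answer both questions, states that
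$$L(p)\subsetneq L(q)\quad\Longrightarrow\quad \mu(p)>\mu(q). \tag{1}$$
Luo checked it by computer up to length 7. The closest earlier work is [5]. It proves (1) when $p$ is the image of $q$ under a non-erasing substitution, and it extends the check over two letters to length 8. It deduces $\mathrm{ID}_\Sigma(p)\le\mu(p)-1$ in that range. Non-morphic inclusions at greater lengths are left open there, as is the matching lower bound on the depth.

For an inclusion $L(p)\subseteq L(q)$ we write throughout
$$d=|p|-|q|,\qquad \Delta=v(p)-v(q).$$
The case $d=0$ of (1) is classical. For $d\ge1$ the conjecture says that $\Delta\le2d-1$.

**Results.** Let $c(q)$ be the largest number of variables common to $q'$ and $q''$, over all factorisations $q=q'q''$. None of the following statements assumes that the inclusion is morphic.

- *The conjecture at small length differences, and when $c(q)\le1$* (Theorem 3.4 and Corollary 3.5). Every inclusion satisfies
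$$\Delta\le\sum_{k=1}^{d}\min\left\{\left\lceil \frac{k}{s-1}\right\rceil,\ c(q)+1\right\}.$$
Hence (1) holds if $d\le3s-4$, which over two letters means $d\le2$. It also holds, for every $d$, if $c(q)\le1$. This covers every $q$ that is regular, is non-cross, or has only one repeated variable.
- *A linear bound on every alphabet, and the conjecture from six letters on* (Theorem 4.3 and Corollary 4.4). Every inclusion satisfies $\Delta\le\lambda_sd$ for an explicit $\lambda_s$. For $s\ge6$ we have $\lambda_s<2$, which proves (1) for all patterns. The coefficient can be taken to tend to 1 as $s$ grows.
- *The conjecture at length at most* 12 (Theorem 5.3). Over every alphabet with at least two letters, (1) holds if $|p|\le12$.
- *Inclusion depth* (Theorem 6.2). We have $\mathrm{ID}_\Sigma(p)=\mu(p)-1$ if $|p|\le12$ or $s\ge6$. In the remaining cases we give linear upper and lower bounds.

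Both general inequalities come from finding a shortest word of $L(p)$ that lies outside $L(q)$. In §3 the word is constructed from left to right, and in §4 it is drawn at random.

**What is not claimed.** We do not settle (1), or either of Luo's questions, in full for alphabets of two to five letters. We do not claim that the coefficients $\lambda_s$ are optimal.

**Provenance.** Lemma 2.1 is due to Angluin [1], and its proof is included for completeness. The chain in Proposition 6.1 is of the kind suggested in [5, §6]. Bounding a probability by counting greedy subsequence embeddings goes back to Chvátal and Sankoff [2], and was refined by Dančík and Paterson [3]. In §4 we adapt that idea to constraints which depend on the embedding itself. Some use of the pattern structure is unavoidable: for fixed $s$ and $d$, an unstructured set of only $O(s^n/n^d)$ words of length $n-d$ can contain a subsequence of every word of length $n$ [6]. Non-cross patterns are Shinohara's [10], and $c(q)$ is a close relative of the scope coincidence degree of Reidenbach and Schmid [9].

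## 2. Preliminaries

**Shortest words.** Write $p=p_1\cdots p_n$ and $q=q_1\cdots q_m$. We call the indices of $p$, and of words of length $n$, *places*. We call the indices of $q$ *positions*.

A place $j$ is *free* if $p_j$ is the first occurrence of a variable, and *bound* otherwise. Let $S(p)=L(p)\cap\Sigma^n$ be the set of shortest words of $L(p)$. A word of $S(p)$ is specified by arbitrary letters at the free places. Each bound place then carries a fixed terminal or repeats the letter at an earlier free place. In particular $|S(p)|=s^{v(p)}$.

**Lemma 2.1.** *If $L(p)\subseteq L(q)$, then $d\ge0$. If the inclusion is strict and $d=0$, then $v(p)<v(q)$.*

*Proof.* The first assertion follows by comparing the lengths of shortest words. Let $d=0$, so that $S(p)\subseteq S(q)$. If $q_i$ is a terminal, all words of $S(p)$ carry it at place $i$, so $p_i=q_i$. If $q_i=q_j$, all words of $S(p)$ agree at places $i$ and $j$, so $p_i=p_j$. Both deductions use $s\ge2$. Thus $p$ is obtained from $q$ by substituting single symbols for variables.

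If $v(p)\ge v(q)$, counting gives $S(p)=S(q)$. The same argument then obtains $q$ from $p$ by a substitution, so $L(q)\subseteq L(p)$ and the inclusion is not strict. □

**Embeddings.** Assume from now on that $d=n-m\ge0$. An *alignment* is a strictly increasing map $\varphi:\{1,\dots,m\}\to\{1,\dots,n\}$. Its *offset* $\delta(i)=\varphi(i)-i$ is non-decreasing and takes values in $\{0,\dots,d\}$.

An alignment is an *embedding* in $w\in\Sigma^n$ if $w_{\varphi(1)}\cdots w_{\varphi(m)}\in S(q)$. All occurrences of a variable then receive the same letter, which we call its *value*.

**Lemma 2.2.** *Every $w\in L(q)\cap\Sigma^n$ admits an embedding. Given a position $i^*\ge2$, the embedding can be chosen so that $\delta(i^*-1)=0$ implies $\delta(i^*)=0$.*

*Proof.* A substitution producing $w$ cuts it into $m$ non-empty blocks. Selecting the first place of each block gives an embedding.

For the second assertion, select the last place of block $i$ when $q_i=q_{i^*-1}$, and the first place otherwise. This is again an embedding. If $\delta(i^*-1)=0$, the first $i^*-1$ blocks have length one, so block $i^*$ starts at place $i^*$. That place is selected, because either $q_{i^*}\ne q_{i^*-1}$ or the block has length one. □

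## 3. The measure at small length differences

This section constructs a word that forces the offset upwards one unit at a time. Put $h=s-1$, and let $t_k=\lceil k/h\rceil$ for $k\ge1$.

**The scan.** The following procedure depends only on $p$ and $q$. It runs through stages $k=0,1,\dots,d$. A step of stage $k$ examines a position $i$ together with the place $i+k$. The first step has $i=1$ and $k=0$. A step is

- *idle* if its place is bound;
- *fresh* if its place is free and $q_i$ is a variable that has had no fresh step so far;
- a *probe* otherwise.

Write $i_k$ for the position at which stage $k$ ends, and put $i_{-1}=1$. Stage $k$ ends at the first probe for which one of the following holds, $i$ being the position of the probe:

**(E1)** $q_i$ is a terminal, or $q_i=q_{i'}$ for some $i'$ with $i_{k-1}\le i'<i$;

**(E2)** $k\ge1$ and this is the $t_k$-th probe of the stage.

When stage $k<d$ ends, stage $k+1$ begins at the same position. After any step that does not end a stage, the position increases by one. The scan stops when stage $d$ ends or the position exceeds $m$. In this way the places $1,2,\dots$ are examined in order, each once.

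A variable has at most one fresh step, whose position we call its *fresh position*. It is smaller than the position of any probe of that variable. In particular, the first probe of stage 0 satisfies (E1).

A probe that does not end its stage is *passed*. Let $P$ be the number of passed probes.

**Lemma 3.1.** (a) *The probes of stage $k$ that fail* (E1) *belong to distinct variables, whose fresh positions are smaller than $i_{k-1}$.*

(b) *Stage* 0 *has no passed probe, and stage $k\ge1$ has at most $\min\{t_k-1,c(q)\}$.*

(c) *If the scan stops without ending stage $d$, then $\Delta\le d+P$.*

*Proof.* If a probe at position $i$ fails (E1), then $q_i$ is a variable with no occurrence in $[i_{k-1},i)$. This gives (a). These variables occur on both sides of the cut just before position $i_{k-1}$, so there are at most $c(q)$ of them. Together with (E2), this gives (b).

For (c), suppose the scan stops in stage $k$. It has examined the first $m+k$ places, and $d-k$ places remain. The examined free places belong to at most $v(q)$ fresh steps, to $k$ probes that end stages, and to $P$ passed probes. Hence $v(p)\le v(q)+k+P+(d-k)$. □

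**The word.** Let $w\in S(p)$ and $1\le k\le d$. Consider $t=t_k$ distinct variables with fresh positions $f_1<\dots<f_t$. Letters $a_1,\dots,a_t$ are *blocking letters of level $k$* for these variables if
$$a_l\notin\{\,w_{f_l+b}:(l-1)h<b\le\min(lh,k)\,\}\qquad(1\le l\le t). \tag{2}$$
Each excluded set has at most $s-1$ elements, so blocking letters exist.

Suppose that stages $0,\dots,K$ end. We impose the following rules on $w\in S(p)$, the last two for each $k\le K$.

**(R0)** $w_j=w_{j+1}$ whenever $j$ is free and $j+1<i_0$.

**(R1)** If the last probe of stage $k$ satisfies (E1), then $w_{i_k+k}$ differs from the terminal $q_{i_k}$ or, in the variable case, from $w_{i'+k}$ for one fixed $i'$ as in (E1).

**(R2)** Otherwise, the places of the $t_k$ probes of stage $k$ carry blocking letters of level $k$ for their respective variables.

These rules can be met by filling the free places from left to right. For (R0), take in turn the maximal intervals $[a,b]$ of free places within $[1,i_0-1]$, and give each interval a single letter. If $b+1<i_0$, then $b+1$ is bound. Either its letter is already determined, and we use that letter for the interval, or it repeats a place of $[a,b]$, and any letter will do.

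Rule (R1) excludes one already determined letter at a free place. Rule (R2) makes sense by Lemma 3.1(a). The letters it excludes lie at places at most $f_l+k<i_{k-1}+k$, so they are fixed before stage $k$ begins. Note that the rules leave unconstrained all free places after stage $K$, and also the passed probes of any stage governed by (R1).

Call an embedding *tight* if $i_0=1$, or if $\delta(i_0-1)=0$ implies $\delta(i_0)=0$. By Lemma 2.2, every word of length $n$ in $L(q)$ has a tight embedding.

**Lemma 3.2.** *Let $w$ satisfy* (R0)*, and let $\varphi$ be a tight embedding in $w$ with $\delta(i_0)\ge1$. Suppose that the values of $t=t_k$ variables, with fresh positions $f_1<\dots<f_t$, are blocking letters of level $k$. Then $\delta(f_t)>k$.*

*Proof.* Suppose first that $\delta(f_1)=0$. Then $f_1<i_0$, and tightness gives $f_1+1<i_0$. The fresh step at $f_1$ therefore belongs to stage 0, so the place $f_1$ is free. By (R0) the first variable has value $w_{f_1}=w_{f_1+1}$, contrary to (2). Thus $\delta(f_1)>0$.

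Whenever $\delta(f_l)>(l-1)h$, condition (2) gives $\delta(f_l)>\min(lh,k)$. For $l<t$ this minimum is $lh$, and so $\delta(f_{l+1})>lh$. Induction on $l$ yields $\delta(f_t)>\min(th,k)=k$. □

**Lemma 3.3.** *Suppose that stages $0,\dots,K$ end and that $w$ obeys the rules for them. Then every tight embedding in $w$ satisfies $\delta(i_k)\ge k+1$ for $0\le k\le K$.*

*Proof.* We use induction on $k$. We have $\delta(i_{k-1})\ge k$, trivially so for $k=0$. If the assertion fails for $k$, then $\delta=k$ throughout $[i_{k-1},i_k]$. The embedding then sends the position of each probe of stage $k$ to the place of that probe.

Under (R1) this contradicts the definition of an embedding. Under (R2) we have $k\ge1$, so $\delta(i_0)\ge1$ is already known, and the variables probed in stage $k$ have blocking letters as their values. Lemma 3.2 gives a position before $i_{k-1}$ with offset greater than $k$, which contradicts monotonicity. □

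**Theorem 3.4.** *If $L(p)\subseteq L(q)$ over an alphabet of $s\ge2$ letters, then*
$$\Delta\le\sum_{k=1}^{d}\min\left\{\left\lceil\frac{k}{s-1}\right\rceil,\ c(q)+1\right\}.$$

*Proof.* Suppose stage $d$ ends, and choose $w\in S(p)$ obeying the rules with $K=d$. Since $w\in L(q)$, it has a tight embedding. Lemma 3.3 gives $\delta(i_d)\ge d+1$, which is impossible. So stage $d$ does not end, and parts (b) and (c) of Lemma 3.1 give the bound. □

**Corollary 3.5.** *Implication* (1) *holds whenever $d\le3s-4$, and whenever $c(q)\le1$.*

*Proof.* By Lemma 2.1 we may assume $d\ge1$. The numbers $t_k-2$ equal $-1$ for the first $h$ values of $k$, equal $0$ for the next $h$, and equal $1$ for the $h$ after that. Thus $\sum_{k\le d}t_k\le2d-1$ for $1\le d\le3h-1=3s-4$.

If $c(q)\le1$, the first summand in Theorem 3.4 is 1 and the others are at most 2. Again $\Delta\le2d-1$. □

## 4. The measure at arbitrary length differences

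The bound of §3 can grow quadratically with $d$. To obtain a linear bound we choose $w$ uniformly from $S(p)$. A union bound over all $\binom nd$ alignments would introduce a dependence on $n$. We avoid this by weakening the notion of embedding and keeping only alignments that cannot be moved to the right.

**Reduced alignments.** Call a position *new* if it holds the first occurrence of a variable of $q$, and *old* otherwise. Fix an alignment $\varphi$.

A *test* is an old position $i$ such that $\varphi(i)$ is free. A variable is *tested* if one of its occurrences is a test. The *gap* of position $i$ consists of the places strictly between $\varphi(i)$ and $\varphi(i+1)$, where $\varphi(m+1)=n+1$. We call $\varphi$ *reduced* if

- the gap of every old position contains only free places, and
- the first occurrence of every untested variable has an empty gap.

These notions do not depend on $w$.

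The *target* of position $i$ is $q_i$ if that symbol is a terminal. Otherwise it is $w_{\varphi(f)}$, where $f$ is the first occurrence of the variable $q_i$. Let $E_\varphi$ be the event that

- $w_{\varphi(i)}$ equals the target of $i$ for every test $i$, and
- for every position $i$, each free place in its gap carries a letter different from its target.

**Lemma 4.1.** *If $w\in S(p)\cap L(q)$, then $E_\varphi$ occurs for some reduced $\varphi$.*

*Proof.* Call an alignment *admissible* if it satisfies the first condition of $E_\varphi$. Embeddings are admissible, so by Lemma 2.2 there is an admissible alignment. Choose one maximising $\sum_i\varphi(i)$.

Moving $\varphi(i)$ to a place $j$ in its gap would preserve admissibility in each of three cases.

1. Position $i$ is old and $j$ is bound. No test is created and no target changes.
2. Position $i$ is new and its variable is untested. The tests and their targets are unchanged.
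3. The letter $w_j$ equals the target of $i$. No target changes, and position $i$ agrees with its target.

By maximality none of these cases occurs. Hence $\varphi$ is reduced and $E_\varphi$ holds. □

For an alignment $\varphi$, let $t$ be its number of tests, and let $a$ be the number of new positions sent to bound places. Let $g$ and $g'$ be the numbers of free and of bound places lying in gaps. For $0<z<1$ put
$$\rho=1-\frac1s,\qquad \kappa=1-\rho z,\qquad u=s\kappa^2.$$
We shall assume that
$$s\kappa(1-z)\ge1. \tag{3}$$
Since $\kappa>1-z$, this implies $u>1$.

**Lemma 4.2.** *Under* (3)*,*
$$\sum_{\varphi\ \mathrm{reduced}}\kappa^{2t}\,u^{-a}\,(\rho z)^{g}\,z^{g'}\le1.$$

*Proof.* We generate a random alignment from right to left, starting at $(i,j)=(m,n)$. A *put* sets $\varphi(i)=j$ and moves to $(i-1,j-1)$. A *skip* moves to $(i,j-1)$. The process outputs $\varphi$ when $i=0$, and aborts if $j<i$. The probabilities are as follows.

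| position $i$ | place $j$ | put | skip |
|---|---|---|---|
| old | free | $\kappa$ | $\rho z$ |
| old | bound | $1$ | $0$ |
| new, variable untested | either | $1$ | $0$ |
| new, variable tested | free | $\kappa$ | $\rho z$ |
| new, variable tested | bound | $1-z$ | $z$ |

When a new position is reached, all other occurrences of its variable have been placed. It is therefore known whether the variable is tested, and the process is well defined.

Let $\varphi$ be reduced. Suppose that $b$ of its tested variables have their first occurrence at a free place, and $b'$ at a bound place. The process outputs $\varphi$ with probability
$$\kappa^{t+b}(1-z)^{b'}(\rho z)^gz^{g'}.$$
We have $b+b'\le t$ and $b'\le a$, and (3) says that $1-z\ge\kappa/u$. As $\kappa<1<u$, this probability is at least the summand belonging to $\varphi$. The output probabilities sum to at most 1. □

**Theorem 4.3.** *Let $|p|\ge|q|$, and let $z\in(0,1)$ satisfy* (3)*. The proportion of words of $S(p)$ that lie in $L(q)$ is at most $z^{-d}u^{d-\Delta}$. In particular, $L(p)\subseteq L(q)$ implies*
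$$\Delta\le\left(1+\frac{\log(1/z)}{\log u}\right)d.$$

*Proof.* The conditions defining $E_\varphi$ concern distinct free places. Each compares the letter at its place with a terminal or with the letter at a strictly earlier place. Revealing $w$ from left to right therefore gives
$$\Pr(E_\varphi)=s^{-t}\rho^g.$$

The image of $\varphi$ contains exactly $t+v(q)-a$ free places, and it omits $d$ places. Hence $t-a\ge\Delta-d$ and $g+g'\le d$. Using $u>1>z$ and $u/s=\kappa^2$, we obtain
$$u^{\Delta-d}z^d\Pr(E_\varphi)\le u^{t-a}z^{g+g'}s^{-t}\rho^g=\kappa^{2t}u^{-a}(\rho z)^gz^{g'}.$$
Sum over the reduced alignments and apply Lemmas 4.1 and 4.2. This proves the first assertion. Under inclusion the proportion is 1, and taking logarithms gives the second. □

**Corollary 4.4.** *Every inclusion $L(p)\subseteq L(q)$ satisfies $\Delta\le\lambda_sd$, with the following coefficients.*

| $s$ | 2 | 3 | 4 | 5 | $\ge6$ |
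|---|---|---|---|---|---|
| $\lambda_s$ | 4.26 | 2.85 | 2.37 | 2.10 | 1.94 |

*For $s\ge16$ one may take $\lambda_s=1+2/\sqrt s$. In particular,* (1) *holds for all patterns when $s\ge6$.*

*Proof.* For $s=2,3,4,5$ take $z=\frac14,\frac13,\frac25,\frac25$ respectively. Condition (3) holds in each case, and $u=\frac{49}{32},\frac{49}{27},\frac{49}{25},\frac{289}{125}$. For $s\ge6$ take $z=\frac25$. Then (3) holds and
$$u=\frac{(3s+2)^2}{25s}\ge\frac83>\frac52=\frac1z.$$
Theorem 4.3 now gives the table.

For $s\ge16$ put $\varepsilon=2/\sqrt s\le\frac12$ and $z=1-\varepsilon$. Then $u\ge s\kappa(1-z)\ge4$, and convexity gives $\log(1/z)\le\varepsilon\log4$. So the coefficient is at most $1+\varepsilon$.

Finally, for $s\ge6$ and $d\ge1$ we have $\Delta<2d$. Lemma 2.1 covers $d=0$. □

## 5. The conjecture for patterns of length at most twelve

After Corollary 3.5, few short pairs remain, and all of them are binary. Two lemmas reduce these to a direct count. Call a variable *repeated* if it occurs more than once.

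**Lemma 5.1.** *Let $s=2$ and $d=3$, and suppose that $q$ has at most two repeated variables. If $L(p)\subseteq L(q)$, then $\Delta\le5$.*

*Proof.* Suppose $\Delta\ge6$. By the proof of Theorem 3.4, stage 3 of the scan does not end, so $P\ge3$ by Lemma 3.1(c). Since $t_k=k$, stage 2 has exactly one passed probe and stage 3 has exactly two.

Let the passed probe of stage 2 have position $i'\in[i_1,i_2)$ and variable $x$. The two probes of stage 3 belong to distinct repeated variables, hence to $x$ and to the other repeated variable $y$.

We choose $w\in S(p)$ obeying the rules with $K=2$, together with the further conditions below. By Lemma 3.3, a tight embedding in $w$ has $\delta(i_0)\ge1$, $\delta(i_1)\ge2$ and $\delta(i_2)=3$. The values of $x$ and $y$ are therefore the letters at their probes in stage 3.

*Case 1: $y$ occurs in $[i_1,i_2)$.* Choose positions $e_1<e_2$ in this interval holding $x$ and $y$ in some order. At the stage-3 probe of $q_{e_1}$ put a letter different from $w_{e_1+2}$. At that of $q_{e_2}$ put a letter different from $w_{e_2+3}$. Both excluded letters are fixed before stage 3. The first choice forces $\delta(e_1)=3$, and hence $\delta(e_2)=3$. The second choice forbids this.

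*Case 2: $y$ does not occur in $[i_1,i_2)$.* By Lemma 3.1(a), the fresh positions of both $x$ and $y$ precede $i_1$. Their blocking letters of level 2 are thus fixed before stage 2, and they are unique because $s=2$.

Put the blocking letter of $x$ at place $i'+2$. This is compatible with the rules: (R1) leaves that place unconstrained, while under (R2) the two probes of stage 2 belong to $x$ and $y$, so this very letter is prescribed. Put the blocking letter of $y$ at its stage-3 probe. At the stage-3 probe of $x$, put a letter different from the earlier letter $w_{i'+3}$.

The last choice forces $\delta(i')=2$. Both variables then have their blocking letters as values. Lemma 3.2 gives a position before $i_1$ with offset greater than 2, contradicting $\delta(i')=2$.

In both cases $w$ has no tight embedding, so $w\notin L(q)$. This contradicts the inclusion. □

**Lemma 5.2.** *Let $s=2$, and suppose that $q$ has a repeated variable. If $L(x_1x_2\cdots x_n)\subseteq L(q)$, then $n>\mu(q)$.*

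*Proof.* Since $0^n$ and $1^n$ lie in $L(q)$, the pattern $q$ has no terminals. Write $q=Q_1\cdots Q_r$ with as many non-empty factors as possible having pairwise disjoint sets of variables. Then $\mu(q)=\sum_i\mu(Q_i)$. For each $i$ we choose a word $W_i$ with no factor in $L(Q_i)$. Put $\ell=|Q_i|$.

- If $\ell=1$, take the empty word. Its length is $\mu(Q_i)-1$.
- If $Q_i=x^\ell$ with $\ell\ge2$, take an alternating word of length $2\ell-1=\mu(Q_i)$. An $\ell$-th power in it would have to be a power of one letter, and there is none.
- If $Q_i$ has at least two variables, take $0^{\ell-1}1^{\ell-1}$, of length at least $\mu(Q_i)$. A factor in $L(Q_i)$ would give a subsequence in $S(Q_i)$, necessarily of the form $0^a1^b$ with $a,b\ge1$. The first $a$ symbols of $Q_i$ would share no variable with the rest, contradicting the maximality of $r$.

At least one $Q_i$ is of the second or third kind. Hence $W=W_1\,0\,W_2\,0\cdots0\,W_r$ has length at least $\mu(q)$.

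Suppose that an instance of $q$ is a factor of $W$. The image of $Q_1$ cannot lie within $W_1$, so it ends beyond $W_1$. If the image of $Q_{i-1}$ ends beyond $W_{i-1}$, then the image of $Q_i$ starts after the separating 0, and so ends beyond $W_i$. For $i=r$ this is impossible.

Thus no factor of $W$ lies in $L(q)$. Since all words of length $n$ do lie in $L(q)$, we have $n>|W|\ge\mu(q)$. □

**Theorem 5.3.** *Over every finite alphabet with at least two letters, $L(p)\subsetneq L(q)$ and $|p|\le12$ imply $\mu(p)>\mu(q)$.*

*Proof.* Consider a counterexample, so that $v(p)\ge v(q)+2d$. Let $k$ be the number of repeated variables of $q$. Corollary 3.5 gives $d\ge3s-3$ and $k\ge c(q)\ge2$. If $s\ge3$, then $v(p)\ge14$, which is impossible. So $s=2$ and $d\ge3$.

By Lemma 5.2, $p$ is not a string of distinct variables. Hence $v(p)\le11$ and $v(q)\le11-2d$. This leaves $d=3$ and $d=4$.

Let $m_x$ be the number of occurrences of $x$ in $q$. A substitution giving each variable $x$ an image of length $1+e_x$ produces a word of length $|p|$ exactly when $\sum_xm_xe_x=d$. So $L(q)$ has at most $2^{v(q)}A$ words of that length, where
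$$A=\sum_{\substack{e_x\ge0\\ \sum m_xe_x=d}}2^{\sum_xe_x}.$$
As $L(q)$ contains $S(p)$, we must have $A\ge2^\Delta\ge4^d$.

If $d=4$, then $v(q)\le3$. There are 15 ways to write 4 as an ordered sum of three non-negative integers, and each term of $A$ is at most 16. Thus $A\le240<4^4$.

If $d=3$, then $v(q)\le5$, and $k\ge3$ by Lemma 5.1. The number $\ell=v(q)-k$ of variables occurring once is therefore at most 2. Lengthening only those variables contributes $8\binom{\ell+2}{3}$ to $A$. Every other term lengthens exactly one repeated variable. A variable occurring twice contributes $4\ell$, one occurring three times contributes 2, and the others contribute nothing. Hence
$$A\le8\binom{\ell+2}{3}+(5-\ell)\max\{4\ell,2\}.$$
For $\ell=0,1,2$ the right-hand side is $10,24,56$. Each is smaller than $4^3$, a contradiction. □

**Controls.** The next example limits how far the two general inequalities can be improved.

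**Proposition 5.4.** *Over $s\ge2$ letters, the patterns $p=x_1x_2\cdots x_{2s+3}$ and $q=x_1x_2x_3x_2x_4$ satisfy $L(p)\subsetneq L(q)$, with $d=2s-2$ and $\Delta=d+1$.*

*Proof.* In a word of length at least $2s+3$, two of the $s+1$ places $2,4,\dots,2s+2$ carry the same letter. Use that letter for $x_2$. The three remaining parts of the word are non-empty, so the word lies in $L(q)$. The inclusion is strict because $q$ is shorter than $p$. □

For $s=2$ this pair attains equality in Theorem 3.4. For every $s$, it shows that the coefficient in Corollary 4.4 cannot be smaller than $1+1/(2s-2)$. The inclusion is not morphic, since $p$ repeats no symbol.

## 6. Inclusion depth

**Proposition 6.1.** *For every pattern $p$ and every $s\ge2$, we have $\mathrm{ID}_\Sigma(p)\ge\mu(p)-1$.*

*Proof.* If $p$ has a bound place, replace its symbol there by an unused variable. The resulting language contains $L(p)$ and has $s$ times as many words of length $|p|$, while $\mu$ drops by one. If $p$ consists of $n\ge2$ distinct variables, delete one of them. Again the language grows strictly and $\mu$ drops by one. After $\mu(p)-1$ steps we reach a single variable. □

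**Theorem 6.2.** *Let $s\ge2$. If $|p|\le12$ or $s\ge6$, then*
$$\mathrm{ID}_\Sigma(p)=2|p|-v(p)-1.$$
*For $2\le s\le5$ and arbitrary $p$,*
$$2|p|-v(p)-1\le\mathrm{ID}_\Sigma(p)\le\Lambda_s(|p|-1)-v(p)+1,$$
*where $\Lambda_2=4.6$, $\Lambda_3=3$, $\Lambda_4=2.5$ and $\Lambda_5=2.2$.*

*Proof.* The lower bounds are Proposition 6.1. By Lemma 2.1, every pattern in a chain ending at $L(p)$ has length at most $|p|$. If $|p|\le12$ or $s\ge6$, each step raises the integer $\mu$, by Theorem 5.3 or Corollary 4.4. Since $\mu(x_1)=1$, there are at most $\mu(p)-1$ steps.

For the second assertion it suffices to show that each strict inclusion raises $\Lambda_s|r|-v(r)$ by at least 1, that is, $\Delta+1\le\Lambda_sd$. For $d\le3s-4$ this follows from Corollary 3.5. For $d\ge3s-3$, Corollary 4.4 gives
$$\Delta+1\le\left(\lambda_s+\frac1{3s-3}\right)d,$$
which suffices for $s=2,4,5$. For $s=3$ it gives $\Delta<3d$, and both sides are integers. □

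Over six or more letters this answers both of Luo's questions: the depth is read off from the length and the number of variables.

## 7. What remains open

*Alphabets of two to five letters.* A counterexample to (1) must have $s\le5$, $|p|\ge13$, $c(q)\ge2$, $d\ge3s-3$ and $2d\le\Delta\le\lambda_sd$. By [5] it must also be non-morphic.

*The first binary case.* For $s=2$ and $d=3$, Theorem 3.4 gives $\Delta\le6$, whereas the conjecture requires $\Delta\le5$. Lemma 5.1 closes this gap when $q$ has at most two repeated variables, but we have not closed it in general.

*The best coefficient.* For $s\ge16$, the least coefficient $\lambda$ for which $\Delta\le\lambda d$ holds for all inclusions lies between $1+1/(2s-2)$ and $1+2/\sqrt s$. We do not know the order of $\lambda-1$.

## 8. Verification

The proofs above have not been formalised in a proof assistant. They use no computer search, and in particular do not rely on the computations of [5] or [7]. The decimal constants in Corollary 4.4 are upward roundings of $1+\log(1/z)/\log u$ at the stated rational values. The conjecture for $s\ge6$ needs only the comparison $8/3>5/2$.
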